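# PATTERN RECOGNITION WITHOUT SEPARABILITY: A PERCEPTRON-TYPE RULE WITH THE LIMITING ERROR OF THE BEST HYPERPLANE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Patterns from two classes arrive one at a time. The class of each must be guessed, and the guess is then marked right or wrong. Albert [1] gave a procedure that remembers only its current rule and whose probability of error tends to zero. He required bounded classes in a finite dimensional space, a positive distance between their convex hulls, and zero probability on certain boundary points.

We remove all of these conditions. We suppose only that the labelled patterns are independent and identically distributed in a separable real Hilbert space. The classes may overlap in any manner. Let $P^*$ be the infimum of the error probabilities of all hyperplanes.

Like the perceptron, our procedures keep a single weight vector and add to it a multiple of the current normalized pattern. The multiple is a function of that pattern's signed score, taken from a schedule of functions laid down in advance. With one fixed schedule, the relative frequency of errors converges to $P^*$ almost surely. With a randomized schedule, the probability of error on the $n$th trial converges to $P^*$. Neither schedule depends on the space or on the distribution. Albert's conclusion is the case $P^*=0$. No useful rate of convergence is obtained.

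We also show that, in finite dimension, a plain reflection rule with a random start has error probability tending to zero exactly when the classes can be confined to sets with disjoint convex hulls.

**2. Mathematical formulation.** On trial $n$ we observe a pattern $Z_n$ in a Hilbert space $H$. Its class $Y_n\in\{0,1\}$ becomes known once our guess has been marked. Inner products are written $(\cdot,\cdot)$.

A vector $w=\langle\xi,c\rangle$ in $H\oplus\mathbb R$ describes the rule that guesses class zero if $(\xi,Z)+c\ge0$ and class one otherwise. Let $P(w)$ be its probability of error, and put $P^*=\inf_wP(w)$. The infimum need not be attained.

Define unit vectors
$$z_n=(-1)^{Y_n}\langle Z_n,1\rangle\big/(1+\|Z_n\|^2)^{1/2},$$
and let $\mu$ be their common law. Then
$$\mu\{z:(w,z)<0\}\le P(w)\le\mu\{z:(w,z)\le0\}.\tag{2.1}$$

We consider procedures that use $w_{n-1}$ on trial $n$ and then set
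$$w_n=w_{n-1}+\varphi_n\big((w_{n-1},z_n)\big)\,z_n.\tag{2.2}$$
The sequence of real functions $\varphi_n$ is the *schedule*. It is chosen without reference to the data. The perceptron is the case $\varphi_n(s)=1_{\{s\le0\}}$. In general, (2.2) is stochastic gradient descent on one linear unit, with a loss that may change from trial to trial.

Let $E_n$ be the event of an error on trial $n$. If the rule used on that trial is a hyperplane chosen independently of $(Z_n,Y_n)$, then $\Pr[E_n]\ge P^*$, however much memory was used to choose it. We ask whether (2.2) can attain this bound in the limit.

The form (2.2) is an essential part of the question. Were arbitrary functions of the current rule allowed, counters and rival hyperplanes could be written into its digits, and the restriction on memory would mean little. In (2.2) the state is read through one inner product and is changed only along the observation.

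**3. The assumptions.** Two assumptions are in force throughout.

ASSUMPTION I. $H$ is a separable real Hilbert space, of finite or infinite dimension.

ASSUMPTION II. The pairs $(Z_n,Y_n)$ are independent and have a common Borel law.

Our main result needs nothing further. The following condition enters only in Theorem 3.

CONDITION III. There are sets $X_0,X_1\subset H$ with disjoint convex hulls such that $Z_n\in X_{Y_n}$ almost surely.

DEFINITION. For $k\ge1$, let
$$M_k=\inf_{\|u\|\le k}\mu\{z:(u,z)\le1\}.$$

Thus $M_k$ is the least error attainable when a margin $1/k$ is demanded. By Lemma 1, it decreases to $P^*$.

**4. The procedure.** A *move* is a pair $(a,\varphi)$, where $a>0$ and $\varphi$ is a smooth function with bounded derivative. It uses one observation $z$ and replaces $w$ by $aw+\varphi((w,z))z$. The factor $a$ is only a convenience: by Lemma 2, every sequence of moves makes the same guesses as a procedure of the form (2.2).

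Fix an infinitely differentiable function $\ell:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and satisfies $|\ell'|\le2$. Put
$$L(w)=\int\ell((w,z))\,d\mu(z).$$
Then $P\le L$, and $L$ has Lipschitz constant at most $2$.

We use positive numbers $\sigma,\kappa,\tau,T$ and positive integers $J,m$. Put $h=\tau/J$ and $\eta=T/m$. We always require $h<1$, $T\ge1$ and $\eta\le T^{-1/2}$.

DEFINITION.

(a) A *descent* is the single move
$$w\mapsto(1-h)w-h\kappa\,\ell'((w,z))\,z.$$

(b) A *stirring* of strength $r$, with signs $\epsilon_1,\dots,\epsilon_m\in\{-1,1\}$, consists of $m$ moves
$$w\mapsto w+\eta(w,z)z,$$
followed by the $m$ moves
$$w\mapsto w-\eta(w,z)z+r(2\eta)^{1/2}\epsilon_i\,z\qquad(i=1,\dots,m).$$

(c) A *program* is a stirring of strength $\sigma$, followed by $J$ repetitions of a descent and a stirring of strength $\sigma(2h)^{1/2}$. It is specified by the six parameters and a string of $(J+1)m$ signs.

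The purpose of stirring is as follows. Descent alone may stop at a poor local minimum of $L$. The usual remedy is isotropic noise, but (2.2) supplies noise only along the observations, with covariance proportional to $S=\mathbb E[z\otimes z]$. The second half of a stirring injects such noise while contracting each eigendirection of $S$ at a rate proportional to its eigenvalue. The two effects balance, leaving nearly equal variance in all directions that appreciably affect the scores. The contraction would also destroy $w$, so the first half applies its approximate inverse beforehand.

A program has *order* $k$ if its parameters are those supplied by Theorem 1 for that $k$. A *run* of order $k$ is a clearing move $(a,0)$ followed by a program of order $k$. We take $a$ so small that, whatever the data,

(4.1) the output of the run is within $1/(2k)$ of the output its program would give from $w=0$ on the same observations.

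This is possible because the preceding moves determine a bound on $\|w\|$, and every move is Lipschitz in $w$, uniformly over $\|z\|\le1$.

An *epoch* of order $k$ consists of $k$ slots, each as long as a run of order $k$. One slot holds a run. In the other slots $w$ is left unchanged.

*The guessing rule.* Start from $w_0=0$, and on trial $n$ use the rule described by $w_{n-1}$.

*The fixed schedule.* A *round* of order $k$ consists of one epoch of order $k$ for each possible string of signs, in lexicographic order, with the run always in the first slot. Let $Q_k$ be its length. The schedule is a succession of rounds. The $j$th has order $k(j)$, the largest $k\le j$ for which $Q_k\le Q_1j^{1/4}$. Note that $k(j)\to\infty$.

*The randomized schedule.* Use one epoch of each of the orders $1,2,3,\dots$ in turn. In each, choose the slot and the string of signs uniformly at random. All these choices are independent of one another and of the data.

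For bounded classes whose hulls are a positive distance apart, Novikoff's theorem [13] already gives finitely many errors in any Hilbert space. Stochastic descent on a convex loss [16] can handle separation without a margin. For general laws, however, minimizing a convex loss need not come near $P^*$ [3], and it fails to attain $P^*$ even for Gaussian patterns [5]. The guarantees in [5] and [6], for descent on nonconvex and convex losses respectively, restrict the pattern distribution and give a constant multiple or a power of the optimal error.

The closest work uses thermal noise. Kim and Sompolinsky [10] proposed an on-line Gibbs rule for overlapping classes in finite dimension and studied it by the methods of statistical physics. Rigorous results on Langevin algorithms are given in [7] and [14], for the classification error under a noise model in [17], and in Hilbert space in [12]. All of these move the weights in externally generated random directions, so they are not of the form (2.2). We know of no earlier procedure of that form that attains $P^*$ for every law, even in a fixed dimension greater than one.

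The lemmas are collected in the Appendix. As in [1], each proof in the next section ends with a list of the lemmas (L) and theorems (T) on which it rests. No lemma uses a theorem.

**5. The main results.** We first show that a program of fixed length nearly minimizes $L$, uniformly over all laws and all dimensions.

THEOREM 1. *For each integer $k\ge1$, the parameters can be chosen, depending on $k$ alone, so that the following holds. Let $\mu$ be any Borel probability on the unit ball of a separable real Hilbert space. Apply the program to $w=0$, using independent observations from $\mu$ and independent fair signs. Then its output $w^\circ$ satisfies*
$$\mathbb EL(w^\circ)\le M_k+1/k.$$

PROOF. Since $L(u)\le\mu\{(u,z)\le1\}$, it is enough to prove
$$\mathbb EL(w^\circ)\le L(u)+1/k\qquad\text{whenever }\|u\|\le k.\tag{5.1}$$

We may suppose that the dimension is finite, provided the parameters do not depend on it. To see this, project $u$ and all observations onto the first $d$ vectors of an orthonormal basis. For each string of signs the output is a continuous function of the observations. Hence (5.1) passes to the limit $d\to\infty$ by bounded convergence.

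Let $Sx=\int(x,z)z\,d\mu(z)$, and put
$$C=2\eta\sum_{i=0}^{m-1}S(I-\eta S)^{2i}.\tag{5.2}$$
Lemma 3 gives
$$0\le C\le2I,\qquad\operatorname{tr}C\le2T,\qquad\|S^{1/2}(I-C)\|\le T^{-1/2}.\tag{5.3}$$

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The letter $K$ denotes constants depending only on $\sigma,\kappa,\tau,T$, and $K'$ denotes constants that may also depend on $J$. They may change from line to line. Neither depends on $m$, on $\mu$, or on the dimension. We pass from a diffusion to the program in four steps.

*Step 1. The diffusion.* Put $\beta=\kappa/\sigma^2$ and $G(v)=L(\sigma C^{1/2}v)$. Let $V_t$ be the diffusion of Lemma 5, driven by a Brownian motion $B_t$, and put $W_t=\sigma C^{1/2}V_t$. Then
$$dW_t=-\big(W_t+\kappa C\nabla L(W_t)\big)dt+\sqrt2\,\sigma C^{1/2}dB_t.\tag{5.4}$$

Take $p=\sigma^{-1}C^{1/2}u$. By (5.3), $\|p\|^2/(2\beta)\le k^2/\kappa$. With $z$ drawn from $\mu$ independently of $V_0$, we also have
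$$\begin{aligned}\mathbb EG(p+V_0)&\le L(u)+2\,\mathbb E|((C-I)u,z)|+2\sigma\,\mathbb E|(C^{1/2}V_0,z)|\\&\le L(u)+2kT^{-1/2}+3\sigma.\end{aligned}$$
Lemma 5 therefore gives
$$\mathbb EL(W_\tau)\le L(u)+3\sigma+k^2/\kappa+\exp(\beta-\tau e^{-\beta})+2kT^{-1/2}.\tag{5.5}$$

*Step 2. Descent with Gaussian noise.* Let $y_1,\dots,y_J$ be the observations used in the descents, taken independent of $V_0$ and $B$. Put
$$D_j(w)=(1-h)w-h\kappa\ell'((w,y_j))y_j.$$
The vectors $\gamma_0=C^{1/2}V_0$ and $\gamma_j=h^{-1/2}C^{1/2}(B_{jh}-B_{(j-1)h})$ are independent centered Gaussians with covariance $C$. Define
$$g_0=\sigma\gamma_0,\qquad g_j=D_j(g_{j-1})+\sigma(2h)^{1/2}\gamma_j.\tag{5.6}$$

The map $F(w)=w+\kappa\nabla L(w)$ has Lipschitz constant at most $\Lambda=1+\kappa\sup|\ell''|$. Subtracting (5.4) from (5.6), we obtain
$$g_j-W_{jh}=\sum_{i=0}^{j-1}\int_{ih}^{(i+1)h}\big[F(W_t)-F(g_i)\big]dt-\kappa\int_0^{jh}(I-C)\nabla L(W_t)\,dt+\Delta_j,$$
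where
$$\Delta_j=h\kappa\sum_{i=1}^j\big[\nabla L(g_{i-1})-\ell'((g_{i-1},y_i))y_i\big].$$

The terms of $\Delta_j$ are martingale differences, so $\|\Delta_j\|_2\le2\kappa(\tau h)^{1/2}$. For every unit vector $e$ and every $w$,
$$|(e,(I-C)\nabla L(w))|\le2\int|((I-C)e,z)|\,d\mu(z)\le2\|S^{1/2}(I-C)e\|\le2T^{-1/2}.$$
Since $\|C\nabla L\|\le4$, variation of constants in (5.4) gives $\|W_t\|_2\le\sigma(2T)^{1/2}+4\kappa$. Using (5.4) again, $\|W_t-W_s\|_2\le Kh^{1/2}$ whenever $|t-s|\le h$.

Together these estimates yield
$$\|g_j-W_{jh}\|_2\le h\Lambda\sum_{i<j}\|g_i-W_{ih}\|_2+2\kappa\tau T^{-1/2}+Kh^{1/2}.$$
By the discrete Gronwall inequality,
$$|\mathbb EL(g_J)-\mathbb EL(W_\tau)|\le4\kappa\tau e^{\Lambda\tau}T^{-1/2}+Kh^{1/2}.\tag{5.7}$$

*Step 3. Noise made from the observations.* Number the stirrings $0,\dots,J$, and let $\nu_j$ be the vector that Lemma 4 associates with stirring $j$. Define $v_j$ by (5.6), with $\nu_j$ in place of $\gamma_j$.

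Condition on $y_1,\dots,y_J$. Then $L(v_J)=\Psi(\nu_0,\dots,\nu_J)$ and $L(g_J)=\Psi(\gamma_0,\dots,\gamma_J)$ for the same function $\Psi$. The first three derivatives of $L$ and of each $D_j$ have operator norms at most $K'$, because the observations have norm at most one. By the chain rule, the third derivative of $\Psi$ also has norm at most $K'$.

The vector $(\nu_0,\dots,\nu_J)$ is independent of the $y_j$. It is a sum of $(J+1)m$ independent centered vectors of norm at most $(2\eta)^{1/2}$, and it has the same covariance as $(\gamma_0,\dots,\gamma_J)$. Since $m\eta=T$, Lemma 6 gives
$$|\mathbb EL(v_J)-\mathbb EL(g_J)|\le K'm\eta^{3/2}\le K'\eta^{1/2}.\tag{5.8}$$

*Step 4. The program itself.* Let $x_j$ be the actual weight vector after stirring $j$, so that $x_J=w^\circ$. We have $\|D_j(w)\|\le\|w\|+2\kappa$ and $\|\nu_j\|_2^2=\operatorname{tr}C\le2T$. Hence $\|v_j\|_2\le K'$.

Lemma 4 gives $\|x_0-v_0\|_2\le K'\eta^{1/2}$ and
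$$\|x_j-D_j(x_{j-1})-\sigma(2h)^{1/2}\nu_j\|_2\le K'\eta^{1/2}(1+\|x_{j-1}\|_2).$$
As $D_j$ is Lipschitz and $\eta\le1$, it follows that
$$\|x_j-v_j\|_2\le K'\|x_{j-1}-v_{j-1}\|_2+K'\eta^{1/2}.$$
Iterating $J$ times, we find
$$|\mathbb EL(w^\circ)-\mathbb EL(v_J)|\le K'\eta^{1/2}.\tag{5.9}$$

By (5.5) and (5.7)–(5.9), the difference $\mathbb EL(w^\circ)-L(u)$ is at most
$$3\sigma+\frac{k^2}{\kappa}+\exp(\beta-\tau e^{-\beta})+\frac{2k+4\kappa\tau e^{\Lambda\tau}}{T^{1/2}}+K\Big(\frac\tau J\Big)^{1/2}+K'\Big(\frac Tm\Big)^{1/2}.$$
Choose $\sigma,\kappa,\tau,T,J,m$, in that order, to make the six terms successively at most $1/(6k)$, while meeting the requirements on $h,T,\eta$. No choice affects an earlier term. This proves (5.1). (L3, L4, L5, L6)

We come now to the main result.

THEOREM 2. *Let Assumptions I and II hold. The two schedules of Section 4 define procedures of the form (2.2), depend neither on $H$ nor on the law of the data, and have the following properties.*

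(a) *Under the fixed schedule, with probability one,*
$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n1_{E_i}=P^*.$$

(b) *Under the randomized schedule,*
$$\lim_{n\to\infty}\Pr[E_n]=P^*.$$
*More precisely, $P^*\le\Pr[E_n]\le M_k+3/k$ for every trial $n$ in the epoch of order $k+1$.*

PROOF. The form (2.2) follows from Lemma 2. Let $w$ be the output of a run of order $k$, and let $w^\circ$ be the output of its program from zero on the same observations. By (4.1),
$$P(w)\le L(w)\le L(w^\circ)+1/k.\tag{5.10}$$
The right side depends only on the signs and observations of that run. By Theorem 1, its expectation, averaged over all strings of signs, is at most $M_k+2/k$.

(a) Let $q_j$ be the length of round $j$, let $n_j=q_1+\dots+q_j$, and let $A_j$ be the number of errors in round $j$. Runs occupy a fraction $1/k(j)$ of that round. The other trials are shared equally among the outputs of its runs, one for each string of signs. Hence the conditional expectation $\bar A_j$ of $A_j$, given the earlier rounds, satisfies
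$$\bar A_j\le q_j\big(M_{k(j)}+3/k(j)\big).$$

Since $0\le A_j\le q_j\le Q_1j^{1/4}$ and $n_j\ge j$, the martingale $\sum_j(A_j-\bar A_j)/n_j$ is bounded in mean square. It therefore converges almost surely. By Kronecker's lemma and Lemma 1,
$$\limsup_{j\to\infty}\,(A_1+\dots+A_j)/n_j\le P^*$$
almost surely. As $q_{j+1}/n_j\to0$, the same bound holds for the relative frequency along all $n$.

For the opposite bound, the variables $1_{E_n}-P(w_{n-1})$ are bounded martingale differences, so their averages tend to zero almost surely. Also, $P(w_{n-1})\ge P^*$.

(b) Let trial $n$ lie in the epoch of order $k+1$, and condition on the choices of slots. With probability $1/(k+1)$ the trial falls within a run. Otherwise it uses the output of the run of order $k$ or of order $k+1$. The signs of these runs are independent of the slots. Since $M_{k+1}\le M_k$, (5.10) gives
$$\Pr[E_n]\le\frac1{k+1}+M_k+\frac2k.$$
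The lower bound was noted in Section 2, and the limit follows from Lemma 1. (L1, L2, T1)

COROLLARY. *Under Assumptions I and II, if any procedure that guesses with hyperplanes has $\Pr[E_n]\to0$, then so does the randomized schedule.*

Indeed, the hypothesis forces $P^*=0$. A positive distance between the convex hulls also gives $P^*=0$, by the separation theorem. So Theorem 2(b) yields the conclusion of Theorem 5 of [1] in every case covered there.

Even the case $P^*=0$ includes laws on which convex losses are of no help. Let $e_1,e_2,\dots$ be orthonormal, and let the classes be equally likely. Put class one at the origin. Put class zero at the unit vectors $e_1$ and $(e_{i+1}-2e_i)/\sqrt5$, $i\ge1$, with probabilities proportional to $1$ and $\sqrt5\,2^{-i}$. These vectors are linearly independent, so any finite number of them can be separated from the origin, and $P^*=0$. Yet both classes have mean zero. By Jensen's inequality, the constant rule $\langle0,c\rangle$ does at least as well as $\langle\xi,c\rangle$ for every convex loss of $(w,z)$.

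The generality of Theorem 2 has a price. The programs are extremely long, and they alter the weights after correct guesses as well as wrong ones. In finite dimension, the case $P^*=0$ can be handled much more simply. The following rule keeps a unit vector, acts only after errors, and is the same on every trial.

THEOREM 3. *Let Assumption II hold, with $H$ finite dimensional. In (2.2), take $\varphi_n(s)=2\max(-s,0)$ for all $n$. Let $w_0$ be uniform on the unit sphere of $H\oplus\mathbb R$ and independent of the data. Then the following are equivalent:* (i) *Condition III;* (ii) $\Pr[E_n]\to0$; (iii) $P^*=0$.

PROOF. Suppose (i) holds. Let $\Gamma$ consist of all nonempty finite combinations, with positive coefficients, of the vectors $\langle x,1\rangle$, $x\in X_0$, and $-\langle x,1\rangle$, $x\in X_1$. This set is convex and contains $z_n$ almost surely. A vanishing combination would give a common point of the two hulls, so $0\notin\Gamma$. Lemma 7 now shows that $\Pr[(w_{n-1},z_n)<0]\to0$.

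Given the observations, $w_{n-1}$ is the image of $w_0$ under one of finitely many orthogonal maps. Thus $\Pr[(w_{n-1},z_n)=0]=0$, and (ii) follows from (2.1).

Clearly (ii) implies (iii). Given (iii), Lemma 1 supplies vectors $u_i$ with $\mu\{(u_i,z)\le0\}\le2^{-i}$. Let $X_0$ be the set of $x$ for which $(u_i,\langle x,1\rangle)$ is positive for all large $i$. Define $X_1$ in the same way with negative values. These sets are convex and disjoint, and the Borel–Cantelli lemma gives (i). (L1, L7)

We have not decided whether a fixed schedule can achieve the convergence on every trial asserted in Theorem 2(b). Our proof gives no control over the guesses made during a run, and it uses the random slot to make each particular trial unlikely to fall in one.

**6. Acknowledgments.** The plan of comparing an algorithm with a diffusion, and the diffusion with its Gibbs measure, follows [7] and [14]. It is classical that the least mean squares rule, driven by noise, has nearly isotropic weight fluctuations [15]. What we add is the preliminary expansion, which turns that fact into a source of additive noise for an arbitrary weight vector, with estimates uniform in the law.

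The random slot is a variant of the random stopping time of [8]. Lemma 5 uses the perturbation argument of Holley and Stroock [9], and Lemma 6 is Lindeberg's replacement method. The reflection in Theorem 3 is due to Motzkin and Schoenberg [11]. A form of it is used in [1], and it was analyzed for uniformly distributed patterns in [4].

## APPENDIX—Lemmas

LEMMA 1. *$M_k$ decreases to $P^*$ as $k\to\infty$.*

PROOF. Monotonicity is clear, and $M_k\ge P^*$ by (2.1). For fixed $u$, the sets $\{(tu,z)\le1\}$ decrease to $\{(u,z)\le0\}$ as $t\to\infty$. Hence $\lim M_k\le\mu\{(u,z)\le0\}$. For $u=\langle\xi,c+\delta\rangle$, the right side equals
$$\Pr[Y=0,\ (\xi,Z)+c\le-\delta]+\Pr[Y=1,\ (\xi,Z)+c\ge-\delta].$$
This tends to $P(\langle\xi,c\rangle)$ as $\delta\downarrow0$. ∎

LEMMA 2. *A sequence of moves $(a_n,\psi_n)$ makes the same guesses as (2.2) with*
$$\varphi_n(s)=\psi_n(a_1\cdots a_{n-1}s)\big/(a_1\cdots a_n).$$

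PROOF. Divide the vector obtained after $n$ moves by $a_1\cdots a_n$. The quotients satisfy (2.2), and a positive factor does not change a guess. ∎

LEMMA 3. *In finite dimension, the operator (5.2) satisfies (5.3).*

PROOF. We have $0\le S\le I$ and $\operatorname{tr}S\le1$, so $\operatorname{tr}C\le2\eta m=2T$. On an eigenvector of $S$ with eigenvalue $\lambda$, the operator $C$ acts as multiplication by
$$c(\lambda)=\frac{1-(1-\eta\lambda)^{2m}}{1-\eta\lambda/2}\in[0,2].$$
Moreover,
$$|1-c(\lambda)|=\frac{|(1-\eta\lambda)^{2m}-\eta\lambda/2|}{1-\eta\lambda/2}\le\max(2e^{-2T\lambda},\eta).$$
Now use $2\lambda^{1/2}e^{-2T\lambda}\le(eT)^{-1/2}$ and $\lambda^{1/2}\eta\le T^{-1/2}$. ∎

LEMMA 4. *In finite dimension, let a stirring of strength $r$ use independent observations $z_1,\dots,z_{2m}$ from a law on the unit ball, and independent fair signs. Let its input $w$ be square integrable and independent of these, and let $w'$ be its output. Put*
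$$\nu=(2\eta)^{1/2}\sum_{i=1}^m\epsilon_i(I-\eta S)^{m-i}z_{m+i}.$$
*Then $\nu$ has covariance $C$ and is a sum of $m$ independent centered vectors of norm at most $(2\eta)^{1/2}$. For a constant $K_T$ depending only on $T$,*
$$\|w'-w-r\nu\|_2\le K_T\,\eta^{1/2}(\|w\|_2+r).$$

PROOF. The statements about $\nu$ follow from its definition and (5.2).

Put $\theta_i=1$ and $b_i=0$ for $i\le m$. Put $\theta_i=-1$ and $b_i=r(2\eta)^{1/2}\epsilon_{i-m}z_i$ for $i>m$. The stirring and its averaged version are
$$x_i=x_{i-1}+\theta_i\eta(x_{i-1},z_i)z_i+b_i,\qquad\bar x_i=(I+\theta_i\eta S)\bar x_{i-1}+b_i,$$
with $x_0=\bar x_0=w$. Because the signs are centered and independent,
$$\|x_i\|_2^2\le(1+\eta)^2\|x_{i-1}\|_2^2+\|b_i\|_2^2.$$
Thus $\|x_i\|_2^2\le A$ for all $i\le2m$, where $A=e^{4T}(\|w\|_2^2+2Tr^2)$.

The difference $d_i=x_i-\bar x_i$ satisfies
$$d_i=(I+\theta_i\eta S)d_{i-1}+\theta_i\eta\big[(x_{i-1},z_i)z_i-Sx_{i-1}\big].$$
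Given the past, the bracket has mean zero and second moment at most $\|x_{i-1}\|^2$. Therefore
$$\|d_i\|_2^2\le(1+\eta)^2\|d_{i-1}\|_2^2+\eta^2A,$$
and so $\|d_{2m}\|_2^2\le2T\eta e^{4T}A$.

Finally, $\bar x_{2m}=(I-\eta^2S^2)^mw+r\nu$, and $\|I-(I-\eta^2S^2)^m\|\le m\eta^2=T\eta$. ∎

LEMMA 5. *Let $G:\mathbb R^d\to[0,1]$ be smooth with bounded derivatives, and let $\beta>0$. Let $V_0$ be standard Gaussian, independent of the Brownian motion $B$, and let*
$$dV_t=-(V_t+\beta\nabla G(V_t))\,dt+\sqrt2\,dB_t.$$
*Then for every $p\in\mathbb R^d$ and $\tau>0$,*
$$\mathbb EG(V_\tau)\le\mathbb EG(p+V_0)+\frac{\|p\|^2}{2\beta}+\exp(\beta-\tau e^{-\beta}).$$

PROOF. Let $\gamma$ be the standard Gaussian measure. Put $A=\int e^{-\beta G}d\gamma$ and $d\rho=A^{-1}e^{-\beta G}d\gamma$. The diffusion is reversible with respect to $\rho$.

We use two standard facts ([2], Sections 4.1 and 4.2). First, $\operatorname{Var}_\gamma f\le\int\|\nabla f\|^2d\gamma$. Second, if $\operatorname{Var}_\rho f\le b\int\|\nabla f\|^2d\rho$ for all smooth $f$, then the semigroup at time $\tau$ contracts centered functions in $L^2(\rho)$ by the factor $e^{-\tau/b}$.

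In the present case,
$$\operatorname{Var}_\rho f\le A^{-1}\operatorname{Var}_\gamma f\le A^{-1}\!\int\|\nabla f\|^2d\gamma\le e^\beta\!\int\|\nabla f\|^2d\rho.$$
Since $d\gamma/d\rho\le e^\beta$ and $\operatorname{Var}_\rho G\le1$, it follows that
$$\Big|\mathbb EG(V_\tau)-\int G\,d\rho\Big|\le\exp(\beta-\tau e^{-\beta}).$$

By Jensen's inequality, $\beta\int G\,d\rho\le\log\int e^{\beta G}d\rho=-\log A$. A translation and a second use of Jensen's inequality give
$$A=\mathbb E\exp\big(-\beta G(p+V_0)-(p,V_0)-\tfrac12\|p\|^2\big)\ge\exp\big(-\beta\,\mathbb EG(p+V_0)-\tfrac12\|p\|^2\big).$$
Combining these inequalities proves the lemma. ∎

LEMMA 6. *Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors of norm at most $\delta$ in a Euclidean space. Let $\gamma$ be a centered Gaussian vector with the covariance of their sum. If $\Psi$ is smooth and its third derivative has operator norm at most $b$, then*
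$$\Big|\mathbb E\Psi\Big(\sum_i\zeta_i\Big)-\mathbb E\Psi(\gamma)\Big|\le bN\delta^3.$$

PROOF. Replace the $\zeta_i$, one at a time, by independent centered Gaussians $\zeta_i'$ with the same covariances. Since $\mathbb E\|\zeta_i'\|^4\le3\delta^4$, we have $\mathbb E\|\zeta_i'\|^3\le3\delta^3$. At each replacement, expand $\Psi$ about the sum of the other terms. The expectations agree through second order, and the remainders total at most $b(\delta^3+3\delta^3)/6$. ∎

LEMMA 7. *Let $z_1,z_2,\dots$ be independent vectors in $\mathbb R^d$ with common law $\mu$, each of norm $0$ or $1$. Suppose that $z_1\in\Gamma\cup\{0\}$ almost surely, where $\Gamma$ is convex and $0\notin\Gamma$. Put*
$$R_zw=w+2\max(-(w,z),0)\,z,\qquad w_n=R_{z_n}w_{n-1},\qquad e(w)=\mu\{(w,z)<0\}.$$
*Then $\alpha_n(\mu)=\sup_{w_0}\mathbb E\,e(w_n)$ tends to zero.*

PROOF. We use induction on $d$, the case $d=0$ being trivial. The maps $R_z$ are positively homogeneous and preserve norms, so we may work on the unit sphere.

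For a unit vector $u$, let $\mu_u$ be the law of $z\,1_{\{(u,z)=0\}}$. The chain driven by $\mu_u$ ignores the component of $w$ along $u$. The induction hypothesis, applied in $u^\perp$, gives $\alpha_n(\mu_u)\to0$.

Let $U$ be the set of unit vectors $u$ with $e(u)=0$. It is nonempty by the separation theorem. It is compact because $e$ is lower semicontinuous. If $u\in U$ and $z\in\operatorname{supp}\mu$, then $(u,z)\ge0$, and so
$$(R_zw,u)=(w,u)+2\max(-(w,z),0)(z,u)\ge(w,u).\tag{A.1}$$
In particular, the chain never leaves a spherical cap centered at $u$.

*Errors are rare near $U$.* Fix $\varepsilon>0$ and $u\in U$. Choose $N_u$ with $\alpha_{N_u}(\mu_u)\le\varepsilon$. Then choose $\delta>0$ with
$$(N_u+1)\,\mu\{0<(u,z)<\delta\}\le\varepsilon.$$
Let $O_u$ be the cap $\|w-u\|<\delta$. For $w\in O_u$, any $z$ with $(u,z)\ge\delta$ has $(w,z)>0$.

Start in $O_u$, and drive the $\mu_u$ chain by $z_i1_{\{(u,z_i)=0\}}$. Outside an event of probability at most $\varepsilon$, the two chains make the same moves and have negative scores on the same trials, through trial $N_u+1$. Hence $\mathbb E\,e(w_{N_u})\le2\varepsilon$. Since $O_u$ is never left, the Markov property gives $\mathbb E\,e(w_n)\le2\varepsilon$ for all $n\ge N_u$.

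Cover $U$ by finitely many such caps. Let $O$ be their union and $N$ the largest of their $N_u$.

*The set $O$ can be reached from every point.* Fix a unit vector $w$. Let $\Omega$ be the closure of the set of its images under finite compositions of the maps $R_z$, $z\in\operatorname{supp}\mu$. This set is compact and invariant under those maps. Take $u\in U$, and let $\Omega'$ be the set where $(\cdot,u)$ attains its maximum on $\Omega$.

By (A.1), $\Omega'$ is invariant, and a point of $\Omega'$ can have a negative score on $z\in\operatorname{supp}\mu$ only if $(u,z)=0$. Thus on $\Omega'$ both the chain and the function $e$ coincide with those for $\mu_u$. Since $\alpha_n(\mu_u)\to0$, the infimum of $e$ on $\Omega'$ is zero. It is attained, by lower semicontinuity. So $\Omega$ meets $U$, and some finite composition carries $w$ into the open set $O$.

*Conclusion.* The map $(z,w)\mapsto R_zw$ is continuous, the sphere is compact, and $O$ is invariant. Hence there are an integer $r$ and a number $p>0$ such that, from every starting point, $w_r\in O$ with probability at least $p$. It follows that
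$$\alpha_n(\mu)\le(1-p)^j+2\varepsilon\qquad\text{for }n\ge jr+N.$$
Let $n\to\infty$, then $j\to\infty$, and finally $\varepsilon\to0$. ∎
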